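# The Value of Experience Replay in Stochastic Convex Optimization with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a replay buffer can speed up convex optimization on dependent data. Let $S(n)$ be the root-mean-square size of the gradient noise summed over $n$ consecutive samples. For $G$-Lipschitz convex losses on a domain of diameter $D$, and methods that may replay the last $B$ of $T$ samples, we show that the dimension-free minimax error is

$$\tilde\Theta\Big(\frac{D}{\sqrt T}\Big(G+\max_{B\le n\le T}\frac{S(n)}{\sqrt n}\Big)\Big).$$

Thus a buffer removes the effect of correlations at time scales shorter than its length, and no method can remove the rest. The lower bound covers all randomized first-order methods and shows that replay can improve the optimal rate from $T^{-1/4}$ to $T^{-1/2}$. The upper bound is attained by one algorithm that knows nothing about the dependence. We also obtain: **(i)** for seasonal noise, the buffer size that is necessary and sufficient to match full storage under arbitrary eviction rules, and **(ii)** rates for mixing chains in which the long-run variance replaces the mixing time.

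## 1 Introduction

Many learning tasks take the form

$$\min_{w\in\mathcal K}F(w):=\mathbb E_{z\sim\mu}[f(w;z)],\tag{1}$$

where the learner sees one trajectory $z_1,z_2,\ldots$ of a Markov chain with stationary distribution $\mu$. Guarantees for this problem are usually stated through the mixing time $\tau_{\rm mix}$. Duchi et al. (2012) identified $\sqrt{\tau_{\rm mix}/T}$ as the worst-case rate. Dorfman and Levy (2022) attained it, up to logarithms, without knowing $\tau_{\rm mix}$. Their algorithm, MAG, uses each sample once, and they note the memory cost of the main alternative, experience replay.

These results seem to leave no role for replay, since a method that stores nothing is already optimal. However, the mixing time is a coarse summary of dependence. It does not separate noise that accumulates from noise that later cancels, as seasonal effects do. A finer summary appears inside the analysis of MAG, which uses the chain only through the *noise profile*

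$$S(n):=\sup\Big(\mathbb E_t\Big\|\sum_{i=1}^n\big(\nabla f(w;z_{t+i})-\nabla F(w)\big)\Big\|^2\Big)^{1/2}.\tag{2}$$

The supremum is over $w\in\mathcal K$, times $t\ge0$, and histories up to time $t$. Define

$$\sigma_B(S):=\max_{n\le T}\frac{S(n)}{\sqrt{\max\{n,B\}}}.\tag{3}$$

In this work we determine the optimal rate for every noise profile and every length of a first-in-first-out buffer. Call $s:[T]\to[0,\infty)$ an *envelope* if $s$ is nondecreasing, $s(n)/n$ is nonincreasing, and $s(1)\le2G$.

**Theorem 1.1.** *Let $T\ge2$, let $1\le B\le T$, and let $s$ be an envelope. Consider methods that make $T$ first-order queries, each to one of the $B$ most recent samples. Their dimension-free minimax expected error $\mathcal E$ over instances with $S\le s$ satisfies*

$$c\,\frac{D(G+\sigma_B(s))}{\sqrt T}\ \le\ \mathcal E\ \le\ C\log^2T\cdot\frac{D(G+\sigma_B(s))}{\sqrt T}$$

*for absolute constants $c,C>0$. The upper bound is attained without knowing $s$.*

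At $B=T$, the noise term is $Ds(T)/T$, the cost of estimating a single gradient from the whole trajectory. At $B=1$, a method pays for the noise at its worst time scale, even if that noise later cancels completely.

Table 1 illustrates the theorem on

$$s_R(n):=G\big(\sqrt n+\min\{n,R\}\big),\qquad 1\le R\le T.\tag{4}$$

This envelope describes independent noise plus a seasonal bias that cancels over about $R$ steps. For $R=\sqrt T$, the optimal rate is $T^{-1/4}$ without replay and $T^{-1/2}$ with it.

**Table 1.** Rates for the envelope $s_R$, with $G=D=1$ and logarithms omitted.

| Samples that may be queried | Convergence rate | Matching lower bound |
|---|---|---|
| The current one | $\sqrt{R/T}$ | Yes |
| The last $B$ | $\sqrt{(1+R^2/(B+R))/T}$ | Yes, for every $B$ |
| Any $B$ that the method keeps | $\sqrt{(1+R/\sqrt B)/T}+R/T$ | For the size needed to match the last row, when $R\ge\sqrt T$ |
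| All | $1/\sqrt T+R/T$ | Yes |

We give two further results. **(i)** If the method may choose which samples to keep, then for $s_R$ with $R\ge\sqrt T$, matching the full-storage error $\epsilon$ takes $\tilde\Theta(\epsilon^{-2})$ stored samples. **(ii)** For mixing chains, a buffer of length $\tau_{\rm mix}^2$ replaces the mixing time in the rate by the long-run variance of the gradients. For reversible chains this needs no buffer.

The upper bound faces one main difficulty: the iterates depend on the buffer, so (2) says nothing about replayed gradients at those iterates. We use (2) only at a point fixed before the buffer is filled. We then limit the correlation between the iterates and that noise by pulling each iterate toward moving averages at all dyadic time scales. We call the method *Multiscale-Anchored Replay (MAR)*. The lower bound uses convex losses whose noise conceals the remaining directions of a hard function and is cancelled by the next phase of data.

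### 1.1 Related Work

Duchi et al. (2012) control Markovian bias with a small step size, and Bresler et al. (2020) analyze dropping data. Dorfman and Levy (2022) combine multi-level Monte Carlo with AdaGrad. Beznosikov et al. (2023) extend that estimator to accelerated methods and variational inequalities. Inserting (2) into the proof for MAG gives the rate $\tilde O(D(G+\sigma_1)/\sqrt T)$. Theorem 1.1 therefore also shows that MAG is nearly optimal among bufferless methods for every envelope. We assume that each loss is convex, as Duchi et al. do, whereas MAG needs only $F$ to be convex.

Experience replay goes back to Lin (1992), and Mnih et al. (2015) use it with a first-in-first-out buffer. Bresler et al. (2020) and Jain et al. (2021) prove benefits of replay for least squares with linear dynamics. Nakul et al. (2026) study the order in which to replay a Markovian buffer for variational inequalities. We are not aware of an earlier tight trade-off between buffer length and convergence rate for convex losses on dependent data. Long-run variances are known to govern linear stochastic approximation (Mou et al., 2022).

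Our outer loop is proximal localization (Feldman et al., 2020; Davis et al., 2021), in the population form of Asi et al. (2024). Its freedom from tuning is related to the robustness of annealed step sizes (Attia and Koren, 2025). Even (2023) bounds the distance to the optimum using only the noise there, for smooth strongly convex losses. Coupling an iterate to slower copies appears in Benna and Fusi (2016) and Zhang et al. (2019).

The lower bound starts from the function of Nemirovski (1994) and uses random rotations as in Woodworth and Srebro (2016). Alternating $k$ times between two fixed convex losses forces an error of order $1/k$ (Arjevani and Shamir, 2015), which would not separate replay from no replay. Our construction forces $1/\sqrt k$ while the cumulative noise stays bounded.

## 2 Background

### 2.1 Markov Chains and Noise Profiles

The state space $\Omega$ is finite. For an ergodic chain, $\tau_{\rm mix}$ is the first time at which the total variation distance to $\mu$ is at most $1/4$ from every start. After $j\tau_{\rm mix}$ steps this distance is at most $2^{-j}$ (Levin and Peres, 2017).

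Definition (2) makes sense for any $\Omega$-valued process and reference law $\mu$, and our main upper bound holds in that generality. Restricting to envelopes loses nothing. Every profile lies below the envelope $s(n)=\max_{i\le T}S(i)\min\{1,n/i\}$, and $\sigma_B(s)=\sigma_B(S)$. For an envelope, the maximum in (3) is attained at some $n\ge B$.

### 2.2 Notations and Assumptions

Norms are Euclidean, $[n]=\{1,\ldots,n\}$, and $F^*=\min_{\mathcal K}F$. We write $\sigma_B$ for $\sigma_B(S)$. A tilde hides powers of $\log T$.

**Assumption 2.1 (Bounded domain).** The set $\mathcal K\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.

**Assumption 2.2 (Convex Lipschitz losses).** Each $f(\cdot;z)$ is convex on $\mathcal K$, with a chosen subgradient satisfying $\|\nabla f(w;z)\|\le G$. We put $\nabla F(w)=\mathbb E_\mu\nabla f(w;z)$.

A *query* to a sample $z$ at a point $w\in\mathcal K$ returns $f(w;z)$ and $\nabla f(w;z)$. A method has *window* $B$ if at time $t$ it queries only $z_{t-B+1},\ldots,z_t$. It may be randomized and may remember all past states and answers. The data do not depend on its actions.

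## 3 MAR: Combining Uniform Replay with Multiscale Anchoring

MAR runs in stages. A stage has a center $x\in\mathcal K$ and a weight $\lambda>0$, and it approximates

$$u:=\arg\min_{w\in\mathcal K}\ F(w)+\tfrac\lambda2\|w-x\|^2 .$$

Put $a_j=2^{-j}$ for $0\le j\le J$. Starting from $w_0=m_0^j=x$, the stage draws a sample $\hat z_t$ from the buffer, computes $g_t=\nabla f(w_{t-1};\hat z_t)$, and sets

$$w_t=\Pi_{\mathcal K}\Big(\frac{\lambda x+\Lambda\sum_ja_jm_{t-1}^j-g_t}{\lambda+\Lambda\sum_ja_j}\Big),\qquad m_t^j=m_{t-1}^j+a_j(w_t-m_{t-1}^j).\tag{5}$$

> **Algorithm 1: MAR**
>
> **Input:** $T,B,G,D$ and $x_0\in\mathcal K$.
>
> Set $J=\lceil\log_2T\rceil$, $L=\lfloor T/(3J+3)\rfloor$, $b=\min\{B,L\}$, and $\lambda_i=2^iG/(D\sqrt T)$. If $L=0$, return $x_0$.
>
> **For** $i=0,\ldots,J$:
> 1. Set $x=x_i$, $\lambda=\lambda_i$, and $\Lambda=\lambda L/(J+3)$. Let $2L$ samples pass through the buffer.
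> 2. For $t=1,\ldots,L$: receive a sample, draw $\hat z_t$ uniformly from the last $b$ samples, and apply (5).
> 3. Set $x_{i+1}=\frac1L\sum_{t=1}^Lw_t$.
>
> **Return** $x_{J+1}$.

In the next three lemmas we condition on the history at the start of a stage, so that $x$ and $u$ are fixed. The first lemma chooses subgradients at $u$. For differentiable losses one can take $y(z)=\nabla f(u;z)$.

**Lemma 3.1.** *There is a map $y:\Omega\to\mathbb R^d$ in the closed convex hull of $\{\nabla f(w;\cdot):w\in\mathcal K\}$ such that, with $\bar y=\mathbb E_\mu y$, for all $w\in\mathcal K$ and $z\in\Omega$,*

$$\langle\nabla f(w;z)-y(z),w-u\rangle\ge0,\qquad\langle\bar y+\lambda(u-x),w-u\rangle\ge0.\tag{6}$$

*Proof.* Let $Y$ be the convex hull of all limits of $\nabla f(w_k;\cdot)$ along sequences $w_k\to u$ in $\mathcal K$. This set is compact. Its elements satisfy the first inequality by monotonicity of subgradients.

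Fix $w$ and put $w_\epsilon=u+\epsilon(w-u)$. Optimality of $u$ gives $\langle\nabla F(w_\epsilon)+\lambda(w_\epsilon-x),w-u\rangle\ge0$. Letting $\epsilon\to0$ along a subsequence gives some $y\in Y$ that satisfies the second inequality for this $w$. The minimax theorem on $Y\times\mathcal K$ gives one $y$ that works for all $w$. ∎

By convexity and continuity, $\|y(z)\|\le G$, and the sums of $y(z_t)-\bar y$ obey the bound (2). Write $\xi_t=y(\hat z_t)-\bar y$. This sequence does not depend on the iterates of the stage.

**Uniform Replay:** Sampling from the buffer averages out the short time scales of $\xi$.

**Lemma 3.2.** *For every interval $I\subset[L]$, we have $\mathbb E\|\sum_{t\in I}\xi_t\|^2\le(G^2+\sigma_b^2)|I|$.*

*Proof.* Let $n=|I|$, and index the data so that $z_t$ arrives at update $t$. Given the data, the $\xi_t$ are independent, each with variance at most $G^2$. Their sum has conditional mean

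$$\frac1b\sum_{i=0}^{b-1}\sum_{t\in I}\big(y(z_{t-i})-\bar y\big).$$

Summing in either order shows that this vector has $L^2$ norm at most $\min\{S(n),nS(b)/b\}$. The first term is at most $\sigma_b\sqrt n$ when $n\ge b$, and so is the second when $n<b$. ∎

**Multiscale Anchoring:** The anchors $m^j$ penalize movement at each time scale. These penalties absorb the correlation between the iterates and $\xi$.

**Lemma 3.3.** *Let $\rho^2=(J+3)^2(G^2+\sigma_b^2)/L$. The output $\bar w$ of a stage satisfies*

$$\mathbb E\|\bar w-u\|^2\le\tfrac12\|x-u\|^2+\rho^2/\lambda^2 .$$

*Proof.* Put $\delta_t^j=w_t-m_{t-1}^j$. Since $a_0=1$, we have $m_t^0=w_t$ and $\delta_t^0=w_t-w_{t-1}$. The projection in (5) gives

$$\Big\langle g_t+\lambda(w_t-x)+\Lambda\sum_ja_j\delta_t^j,\ w_t-u\Big\rangle\le0 .$$

The first part of (6), applied at $w_{t-1}$, gives $\langle g_t-y(\hat z_t),w_t-u\rangle\ge-2G\|\delta_t^0\|$. Combining these with the second part of (6),

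$$\lambda\|w_t-u\|^2+\Lambda\sum_ja_j\langle\delta_t^j,w_t-u\rangle\le2G\|\delta_t^0\|-\langle\xi_t,w_t-u\rangle .$$

The update of the anchors implies

$$a_j\langle\delta_t^j,w_t-u\rangle=\tfrac12\|m_t^j-u\|^2-\tfrac12\|m_{t-1}^j-u\|^2+\big(a_j-\tfrac12a_j^2\big)\|\delta_t^j\|^2 .$$

Summing over $t$ and using Jensen's inequality,

$$\lambda L\|\bar w-u\|^2+\frac\Lambda2\sum_{j,t}a_j\|\delta_t^j\|^2\le\frac{\Lambda(J+1)}2\|x-u\|^2+2G\sum_t\|\delta_t^0\|-\sum_t\langle\xi_t,w_t-u\rangle.\tag{7}$$

We split the last sum by time scale. For $j<J$, the difference $r_t^j=m_t^j-m_t^{j+1}$ satisfies $r_0^j=0$ and

$$r_t^j=(1-a_j)r_{t-1}^j+a_{j+1}\delta_t^{j+1}.$$

Moreover, $w_t-u=\sum_{j<J}r_t^j+a_J\sum_{i\le t}\delta_i^J+(x-u)$. Define

$$X_t^j=\sum_{i=t}^L(1-a_j)^{i-t}\xi_i,\qquad X_t=\sum_{i=t}^L\xi_i .$$

Exchanging the order of summation gives

$$\sum_t\langle\xi_t,w_t-u\rangle=\sum_{j<J}a_{j+1}\sum_t\langle X_t^j,\delta_t^{j+1}\rangle+a_J\sum_t\langle X_t,\delta_t^J\rangle+\langle X_1,x-u\rangle .$$

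Apply $|\langle X,\delta\rangle|\le\frac\Lambda4\|\delta\|^2+\frac1\Lambda\|X\|^2$ in the first two sums. Also use

$$|\langle X_1,x-u\rangle|\le\tfrac\Lambda2\|x-u\|^2+\tfrac1{2\Lambda}\|X_1\|^2,\qquad 2G\|\delta_t^0\|\le\tfrac\Lambda2\|\delta_t^0\|^2+\tfrac{2G^2}\Lambda .$$

The left side of (7) absorbs all the terms containing $\delta$.

Let $v=G^2+\sigma_b^2$. The vector $X_t^j$ is a mixture of interval sums whose mean length is at most $1/a_j$. Lemma 3.2 and Jensen's inequality therefore give $\mathbb E\|X_t^j\|^2\le v/a_j$. Also, $\mathbb E\|X_t\|^2\le vL\le v/a_J$. Hence

$$\lambda L\,\mathbb E\|\bar w-u\|^2\le\frac{\Lambda(J+2)}2\|x-u\|^2+\frac L\Lambda\Big(2G^2+\frac{J+3}2v\Big).$$

The last bracket is at most $(J+3)v$. Substituting $\Lambda=\lambda L/(J+3)$ proves the claim. ∎

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, for any data process, the output of Algorithm 1 satisfies*

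$$\mathbb EF(x_{J+1})-F^*=O\Big(\log^2T\cdot\frac{D(G+\sigma_B)}{\sqrt T}\Big).$$

*Proof.* The error never exceeds $GD$. This covers the bounded range of $T$ for which $L=0$. Otherwise we show that the error is at most $4D\rho$, and we may assume $\rho\le G$. For $0\le i\le J+1$, let

$$\Delta_i=\min_{w\in\mathcal K}\Big\{F(w)+\frac{\lambda_i}2\|w-x_i\|^2\Big\}-F^*,$$

with minimizer $u_i$. Comparing with a minimizer of $F$ gives $\Delta_i\le\lambda_iD^2/2$. Comparing with $u_i$ gives

$$\Delta_{i+1}\le F(u_i)-F^*+\lambda_i\|u_i-x_{i+1}\|^2 .$$

By Lemma 3.3, $\mathbb E\Delta_{i+1}\le\mathbb E\Delta_i+\rho^2/\lambda_i$.

Since $G/\sqrt T\le\rho\le G$, some $i\le J$ satisfies $\rho/D\le\lambda_i\le2\rho/D$. Starting the recursion at that stage,

$$\mathbb E\Delta_{J+1}\le\lambda_iD^2/2+2\rho^2/\lambda_i\le3D\rho .$$

As $F$ is $G$-Lipschitz, $F(x_{J+1})-F^*\le\Delta_{J+1}+G^2/(2\lambda_{J+1})\le\Delta_{J+1}+D\rho$. Finally, $T/L=O(\log T)$ and $\sigma_b^2\le(B/b)\sigma_B^2\le(T/L)\sigma_B^2$, which gives the stated rate. ∎

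The stage at which the recursion starts is chosen only in the proof. This is why MAR needs no information about the dependence.

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $s$ be an envelope, and let $B\le\ell\le\tau\le T$ be integers. Fix any bound on the number of queries, and let $\mathcal K$ be a ball of diameter $D$ in sufficiently high dimension. For every randomized method with window $B$, there is an instance on which its output $\hat w$ satisfies*

$$\mathbb EF(\hat w)-F^*\ge c\,\frac{D\,s(\ell)}{\sqrt{\ell T}}\sqrt{\frac\tau T}.$$

*The instance has differentiable losses satisfying Assumption 2.2, and $S\le s$. Its data form a stationary, finite, ergodic Markov chain with $\tau_{\rm mix}=O(\tau)$. The method may know the transition matrix.*

*Proof Sketch.* Start from Nemirovski's function, a maximum of affine pieces with orthonormal slopes $v_1,\ldots,v_N$ and slowly decreasing offsets. Ordinarily, moving along $-v_r$ exposes piece $r+1$.

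For $\ell$ steps, add a fresh unit vector $e$ to piece $r$ and add $2e$ to all later pieces. The loss remains convex. The method sees the slope $v_r+e$, but for $j>r$,

$$\big\langle(v_j+2e)-(v_r+e),\ v_r+e\big\rangle=0 .$$

Moving along the observed slope therefore lowers all later pieces equally, and exposes none of them. The next phase subtracts this perturbation and places a fresh one at piece $r+1$. At any point fixed in advance, the perturbations telescope, so the noise profile is small.

Idle steps prevent two phases from sharing the window. The method thus learns one direction per phase, and its error after $k$ phases is of order $1/\sqrt k$. Appendix A gives the full proof, including the changes that make the chain mix. □

*Proof of Theorem 1.1.* The upper bound is Theorem 3.4. Theorem 4.1, with $\tau=T$ and $\ell\ge B$ attaining the maximum in (3), gives the term $D\sigma_B(s)/\sqrt T$.

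The remaining term is classical. In high dimension, every randomized method making $T$ first-order queries has expected error $\Omega(GD/\sqrt T)$ on some convex $G$-Lipschitz function (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017). Such a function is a one-state instance with $S=0$. ∎

The separation persists for chains that mix many times within the horizon. Take $s(n)=G\min\{n,\sqrt T\}$, $\ell\approx\sqrt T$, and $\tau\approx T^{3/4}$. Every bufferless method then has worst-case error $\Omega(GD\,T^{-3/8})$, while MAR with $B=T$ has error $\tilde O(GD\,T^{-1/2})$.

## 5 Extension to Arbitrary Eviction Rules

A method has *capacity* $B$ if it may query the current sample and at most $B$ stored samples of its choice. A discarded sample cannot be recovered. Keeping a sparse subsample lets a small buffer cover a long period.

**Theorem 5.1.** *Let $q\le T/B$ be a positive integer. Select one sample uniformly from each group of $q$ consecutive samples, and run MAR with window $B$ on the selected samples. This method has capacity $B$ and expected error*

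$$\tilde O\big(D(G\sqrt q+\sigma_{qB})/\sqrt T\big).$$

*Proof.* Given the data, the selections are independent. The selected process therefore has a profile $S'$ with $S'(n)^2\le G^2n+S(qn)^2/q^2$. It follows that $\sigma_B(S')^2\le G^2+\sigma_{qB}^2/q$. Apply Theorem 3.4 with horizon $\lfloor T/q\rfloor$. ∎

For $s_R$, the choice $q=\min\{\lceil R/\sqrt B\rceil,\lfloor T/B\rfloor\}$ gives the third row of Table 1. At $B=R$, this beats every method with window $B$ by a factor $\tilde\Omega(R^{1/4})$. Still, no eviction rule makes a small buffer as good as full storage.

**Theorem 5.2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $s$ be an envelope with $s(n)\ge G\sqrt n$, let $\ell\in[T]$, and suppose that*

$$B\le c_0\Big(\frac{G\ell}{s(\ell)}\Big)^2\Big(\frac\ell T\Big)^5 .$$

*Then the conclusion of Theorem 4.1, with $\tau=T$, holds for every method with capacity $B$.*

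The proof is in Appendix B.

**Corollary 5.3.** *Consider $s_R$ with $\sqrt T\le R\le T$, and let $\epsilon=R/T$. The full-storage rate is $\tilde\Theta(GD\epsilon)$, and capacity $\lceil\epsilon^{-2}\rceil$ attains it. Every method with capacity $B$ has worst-case error*

$$\Omega\big(GD\epsilon\,(B\epsilon^2)^{-1/14}\big).$$

*Hence capacity $\tilde\Theta(\epsilon^{-2})$ is necessary and sufficient to match full storage.*

*Proof.* The first two claims follow from Theorem 1.1 and from Theorem 5.1 with $q=\lfloor T/B\rfloor$.

For the lower bound, put $x=(c_0/(4B\epsilon^2))^{1/7}$. We must show that the error is $\Omega(GD\epsilon\sqrt x)$. If $x\le1$, this follows from the full-storage bound. Otherwise let $\ell=\lceil T/x\rceil$. Since $x\le1/\epsilon$, we have $\ell\ge R$, and so $GR\le s_R(\ell)\le2GR$. Theorem 5.2 applies and gives the claim. ∎

## 6 Application to Mixing Chains

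Let $c_k(w)$ be the trace of the stationary lag-$k$ autocovariance of $\nabla f(w;z_t)$. The long-run variance is

$$\sigma_{\rm lr}^2:=\sup_{w\in\mathcal K}\Big(c_0(w)+2\sum_{k\ge1}c_k(w)\Big).$$

It is always $O(G^2\tau_{\rm mix})$, and it can be much smaller.

**Theorem 6.1.** *Suppose that the data form an ergodic chain with any initial state, and that $T\ge C\tau_{\rm mix}\log^2T$ for a large absolute constant $C$. Then MAR has expected error*

$$\tilde O\Big(\frac D{\sqrt T}\Big(G+\sigma_{\rm lr}+\frac{G\tau_{\rm mix}}{\sqrt{B+\tau_{\rm mix}}}\Big)\Big).$$

*If the chain is reversible, the last term can be omitted, even for $B=1$.*

*Proof.* The assumption gives $L\ge2J\tau_{\rm mix}$. A stage never queries its first $L$ samples. Given the past, the law of its remaining samples is within $T^{-2}$ of the stationary law in total variation. In Lemma 3.2 we may therefore replace $S(n)^2$ by $4G^2+\sup_wV_n(w)$, where

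$$V_n=nc_0+2\sum_{k=1}^{n-1}(n-k)c_k=n\Big(c_0+2\sum_{k\ge1}c_k\Big)-2\sum_{k\ge1}\min\{k,n\}c_k .$$

Since $|c_k|=O(G^22^{-k/\tau_{\rm mix}})$, we have $V_n\le n\sigma_{\rm lr}^2+O(G^2\tau_{\rm mix}\min\{n,\tau_{\rm mix}\})$. Substituting into (3) and Theorem 3.4 gives the first claim.

For a reversible chain, $c_k=\int x^k\,d\nu(x)$ for a positive measure $\nu$ on $(-1,1)$ of mass at most $G^2$. The function $1+2\sum_{k=1}^{n-1}(1-k/n)x^k$ is at most $(1+x)/(1-x)$ for $x\ge0$, and at most $1$ for $x<0$. Thus $V_n\le n(\sigma_{\rm lr}^2+G^2)$. ∎

For convex losses, this bound is never worse than $\tilde O(GD\sqrt{\tau_{\rm mix}/T})$. The algorithm uses neither $\tau_{\rm mix}$ nor $\sigma_{\rm lr}$.

## 7 Conclusion

We determined, up to logarithms, the optimal rate of high-dimensional convex optimization for every noise envelope and every replay window. Replay helps when gradient noise cancels over time, and in the worst case no amount of computation can replace it.

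Two questions remain open. Our tight lower bound uses chains with mixing time of order $T$. Under the further restriction $\tau_{\rm mix}=O(\tau)$ it loses a factor $\sqrt{\tau/T}$, and we do not know the exact rate in that class. For arbitrary eviction rules, we identified the capacity needed to match full storage, but our bounds do not match below that capacity.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Asi, H., Liu, D., and Tian, K. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789, 2024.
- Attia, A. and Koren, T. Benefits of learning rate annealing for tuning-robustness in stochastic optimization. Preprint, 2025.
- Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
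- Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. First order methods with Markovian noise: From acceleration to variational inequalities. arXiv:2305.15938, 2023.
- Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P., and Wu, X. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.
- Davis, D., Drusvyatskiy, D., Xiao, L., and Zhang, J. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.
- Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.
- Duchi, J. C., Agarwal, A., Johansson, M., and Jordan, M. I. Ergodic mirror descent. *SIAM Journal on Optimization*, 2012.
- Even, M. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
- Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
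- Jain, P., Kowshik, S. S., Nagaraj, D., and Netrapalli, P. Streaming linear system identification with reverse experience replay. arXiv:2103.05896, 2021.
- Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*. AMS, 2017.
- Lin, L.-J. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.
- Mnih, V., et al. Human-level control through deep reinforcement learning. *Nature*, 2015.
- Mou, W., Pananjady, A., Wainwright, M. J., and Bartlett, P. L. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *COLT*, 2022.
- Nakul, M., Li, T., and Pananjady, A. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
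- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Woodworth, B. and Srebro, N. Lower bound for randomized first order convex optimization. Preprint, 2017.
- Zhang, M. R., Lucas, J., Hinton, G., and Ba, J. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

## A Proof of Theorem 4.1

By scaling, let $\mathcal K$ be the unit ball. Set

$$k=\lceil T/\ell\rceil+2,\qquad p=\lceil\tau/\ell\rceil+2,\qquad N=12k,\qquad M=\lceil N/p\rceil,\qquad\gamma=\frac1{8N^{3/2}} .$$

Then $3\le p\le k$, $N=O(T/\ell)$, and $M=O(T/\tau)$. Let $\theta=s(\ell)/(C_1\ell\sqrt M)$ for a large absolute constant $C_1$. We first take an integer $H$ large and then take $d$ large. The notation $o(1)$ refers to these limits.

### A.1 The Chain

Time is divided into phases. Each phase has a *key* $\kappa=(\alpha,h)\in\mathbb Z_p\times[H]$, whose label $h$ is uniform and independent of everything else. Each phase is independently of one of two types.

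- With probability $1-1/p$ it is *regular*. Its length is $2\ell$, and its residue $\alpha$ is the previous residue plus one.
- Otherwise it is *irregular*. Its length is uniform on $\{2\ell,\ldots,4\ell-1\}$. Independently, its residue is uniform among those different from the previous one.

The first $\ell$ steps of a phase are *active*, and the rest are *idle*. A state records the position in the phase, the phase length, the key $\kappa$, and the previous key $\kappa'$. This defines a finite irreducible chain. The stationary probability of being active is $\pi=\ell/\mathbb E[\text{length}]\in[1/4,1/2]$. Given that the stationary state is active, each of $\kappa$ and $\kappa'$ is uniform.

**Lemma A.1.** *The chain is ergodic, with $\tau_{\rm mix}=O(\ell p)=O(\tau)$.*

*Proof.* Start from any state. Consider the event that exactly one of the next $4p$ phases is irregular, and that it is among the first $p$. Its probability is $(1-1/p)^{4p-1}\ge(2/3)^{12}$.

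On this event, time $8\ell p$ falls in a regular phase after the irregular one. Its position and its two labels are uniform. Given these, each residue has probability at most $1/(p-1)$. The conditional law therefore has density at most $3/2$ with respect to the uniform law on the states of regular phases.

Any two such laws overlap in mass at least $1/2$. Hence $8\ell p$ steps contract total variation distance by an absolute factor. ∎

### A.2 The Losses and Their Noise Profile

Take orthonormal vectors $v_l$ and $e_{h,l}$, for $l\in[N]$ and $h\in[H]$. We say that these vectors have *level* $l$. Define

$$n_j(\alpha,h)=\sum_{l\le j,\ l\equiv\alpha\ (\mathrm{mod}\ p)}\big(2-\mathbf 1\{l=j\}\big)e_{h,l},\qquad g_j=v_j+n_j(\kappa)-n_j(\kappa').$$

Then $\|n_j\|\le2\sqrt M$ and $\|g_j\|\le5\sqrt M$.

Let $\phi(x)=\max_q\{\langle q,x\rangle-\frac\gamma2\|q\|^2\}$, where $q$ ranges over probability vectors in $\mathbb R^N$. This function is convex and differentiable. Its gradient is the projection of $x/\gamma$ onto the simplex. In particular, the gradient is $1/\gamma$-Lipschitz, and its $j$-th coordinate vanishes whenever $x_j\le x_r-\gamma$ for some $r$.

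Idle states have zero loss. An active state has loss

$$f(w;z)=\theta\,\phi\big((\langle g_j,w\rangle-2\gamma j)_{j\in[N]}\big).\tag{8}$$

Its Lipschitz constant is at most $5\theta\sqrt M$. This is at most $G$, because $s(\ell)/\ell\le2G$.

**Lemma A.2.** *For large $H$, we have $S(n)\le s(n)$ for all $n\le T$.*

*Proof.* Fix $w\in\mathcal K$ and the current state. Let $q$ be the gradient of $\phi$ at the unperturbed scores $(\langle v_j,w\rangle-2\gamma j)_j$. Put $\bar v=\sum_jq_jv_j$ and $\bar n(\kappa)=\sum_jq_jn_j(\kappa)$.

The subspaces belonging to different labels are orthogonal. The projection of $w$ onto the subspace of a uniform label therefore has mean squared norm at most $1/H$. In all phases after the current one and the next, both labels are uniform given the current state. Since $\nabla\phi$ is Lipschitz, the active gradient in such a phase is

$$\theta\big(\bar v+\bar n(\kappa)-\bar n(\kappa')\big)+o(1)$$

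in $L^2$, uniformly in $w$. Averaging under $\mu$ similarly gives $\nabla F(w)=\pi\theta\bar v+o(1)$.

Consider the next $n$ steps, and let $A_n$ be the number of active ones. Set aside the current phase, the next phase, and the last phase that these steps meet. These contain at most $3\ell$ active steps. The remaining phases are consecutive and have exactly $\ell$ active steps each, so their key terms telescope. The total noise is therefore $\theta(A_n-\pi n)\bar v$ plus a remainder of $L^2$ norm $O(\theta\ell\sqrt M)+o(1)$.

Let $L_1,L_2,\ldots$ be the lengths of the future phases. Up to $O(\ell)$, the quantity $A_n-\pi n$ is a partial sum of at most $k$ of the variables $\ell-\pi L_i$. These are independent and centered, with variance $O(\ell^2/p)$. Doob's maximal inequality gives

$$\|A_n-\pi n\|_{L^2}=O(\ell\sqrt{k/p})=O(\ell\sqrt M).$$

Thus $S(n)=O(\theta\ell\sqrt M)$. Trivially, also $S(n)\le10\theta n\sqrt M$. For large $C_1$ we obtain $S(n)\le s(\ell)\min\{n/\ell,1\}\le s(n)$, where the last step uses the definition of an envelope. ∎

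### A.3 The Concealed Directions

Number the phases from the one containing time $1$. At most $k$ phases meet $[T]$. Write $\alpha_c$, $h_c$, and $g_j^c$ for the residue, label, and slopes of phase $c$. Let $r_0=0$, and let $r_c$ be the least integer above $r_{c-1}$ that is congruent to $\alpha_c$.

We have $r_1\le p$. A later phase increases $r$ by $1$ if it is regular, and by at most $p$ otherwise. Hence $\mathbb Er_k\le p+2k\le3k$, and $r_k<N$ with probability at least $3/4$. Fix a trajectory with $r_k<N$, and define

$$E_c=\operatorname{span}\{g_j^{c'}:c'\le c,\ j\le r_{c'}\}.$$

**Lemma A.3.** *For $j>r_c$, we have $g_j^c-g_{r_c}^c\perp E_c$. Also, $v_N\perp E_k$.*

*Proof.* Put $r=r_c$. A slope with index $j$ involves only levels up to $j$. Among the generators of $E_c$, only $g_r^c$ therefore reaches level $r$, and none exceeds it. Consecutive residues differ, so the level-$r$ component of $g_r^c$ is $v_r+e_{h_c,r}$.

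The difference $g_j^c-g_r^c$ has no component below level $r$. Its level-$r$ component is $-v_r+e_{h_c,r}$. This proves the first claim. The second holds because $r_k<N$. ∎

### A.4 Completing the Proof

Embed the vectors in $\mathbb R^d$ by a uniformly random linear isometry $U$, independent of the chain. Lemma A.2 holds for every $U$. Fix the internal randomness of the method.

Consider a simulated run in which queries to active samples of phase $c$ are answered using only the pieces $j\le r_c$ in (8). Each phase ends with at least $\ell\ge B$ idle steps. During phase $c$, the window thus contains no active sample of an earlier phase.

Every query point $w$ of phase $c$ in the simulated run is a function of the restriction $U|_{E_c}$. For $\psi\perp E_c$, conditionally on this restriction, $U\psi$ is uniform on a sphere in $(UE_c)^\perp$. Therefore

$$\mathbb E\langle U\psi,w\rangle^2\le\frac{\|\psi\|^2}{d-\dim E_c}.\tag{9}$$

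The same holds for the output $\hat w$, with $E_k$ in place of $E_c$. By Lemma A.3 and a union bound, with probability $1-o(1)$,

$$|\langle U(g_j^c-g_{r_c}^c),w\rangle|\le\gamma,\qquad|\langle Uv_N,\hat w\rangle|\le\gamma,\tag{10}$$

for all phases $c$, all their query points $w$, and all $j>r_c$.

On this event, each omitted score is at least $\gamma$ below the score of piece $r_c$. The simulated values and gradients are then the true ones. By induction over the queries, the true and simulated runs coincide.

The point $-N^{-1/2}\sum_jUv_j$ shows that $F^*\le-\pi\theta/\sqrt N$. On the other hand, $\phi(x)\ge x_N-\gamma/2$, and $g_N$ has mean $v_N$ over the stationary active states. Hence (10) implies

$$F(\hat w)\ge-\pi\theta\big(\gamma+2\gamma N+\gamma/2\big)\ge-\frac{7\pi\theta}{16\sqrt N}.$$

With probability at least $3/4-o(1)$, the error is therefore at least

$$\frac{\theta}{8\sqrt N}=\Omega\Big(\frac{s(\ell)}{\sqrt{\ell T}}\sqrt{\frac\tau T}\Big).$$

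The error is always nonnegative, so averaging over $U$ gives a fixed instance with the claimed expected error. ∎

## B Proof of Theorem 5.2

A stored sample can outlive its phase, after which its pieces are no longer concealed. We add independent noise so that a small number of such samples reveals little.

**The modified instance.** Use the construction of Appendix A with $\tau=T$, so that $M=12$, and double $C_1$. Add to each state a fresh uniform *tag* $\omega_t\in[H]$. This does not change the mixing bound. Take further orthonormal vectors $e'_{\omega,l}$. For an active sample at time $t$ in phase $c(t)$, replace the slopes in (8) by

$$\tilde g_{t,j}=g_j^{c(t)}+\beta\sum_{l\le j}e'_{\omega_t,l},\qquad\beta=\frac G{4\theta\sqrt N}.$$

The tag component of a gradient has norm at most $G/4$, so the losses remain $G$-Lipschitz. Its stationary mean is $o(1)$. Components with distinct tags are orthogonal, so their sum over $n$ steps has $L^2$ norm at most $G\sqrt n/4+o(1)\le s(n)/2$.

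At a fixed point, a fresh tag changes the scores by $o(1)$ in $L^2$. The proof of Lemma A.2 therefore bounds the remaining noise by $s(n)/2$. Thus $S\le s$.

**What stored samples reveal.** Fix a trajectory with $r_k<N$ and with distinct tags. Such trajectories have probability at least $3/4-o(1)$.

A *storage pattern* is a sequence $P_1\subset\cdots\subset P_k$, where $P_c$ is a set of at most $kB$ active times from phases before $c$. For a fixed pattern, let $\tilde E_c$ be the span of the following vectors:

- $\tilde g_{t,j}$ for active $t$ with $c(t)\le c$ and $j\le r_{c(t)}$;
- $\tilde g_{t,j}$ for $t\in P_c$ and all $j\in[N]$.

Let $\psi=g_j^c-g_{r_c}^c$ for some $j>r_c$, or let $\psi=v_N$ and $c=k$. In either case $\|\psi\|=O(1)$ and $\psi\perp E_c$. With the convention $g_0^{c'}=0$, define

$$\psi'=\psi-\frac1\beta\sum_{t\in P_c}\sum_{l=1}^N\big\langle\psi,\ g_l^{c(t)}-g_{l-1}^{c(t)}\big\rangle\,e'_{\omega_t,l}.$$

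Then $\psi'\perp\tilde E_c$. For generators with $t\in P_c$, this follows by telescoping over $l$. For the others, it follows from $\psi\perp E_c$ and the distinctness of the tags.

Each difference $g_l^{c'}-g_{l-1}^{c'}$ is supported on levels $l-1$ and $l$, and has squared norm at most $4$. Hence $\sum_l\langle\psi,g_l^{c'}-g_{l-1}^{c'}\rangle^2\le8\|\psi\|^2$, and

$$\frac{\|\psi-\psi'\|^2}{\gamma^2}=O\Big(\frac{kB}{\beta^2\gamma^2}\Big)=O\Big(\frac{B\theta^2k^5}{G^2}\Big).$$

Since $\theta=O(s(\ell)/\ell)$ and $k=O(T/\ell)$, the hypothesis on $B$ gives $\|\psi-\psi'\|\le\gamma/2$ when $c_0$ is small.

For an active time $t$ of phase $c$ and $j>r_c$, the tag component of $\tilde g_{t,j}-\tilde g_{t,r_c}$ is orthogonal to $\tilde E_c$, because $t\notin P_c$. The whole difference is therefore within $\gamma/2$ of $\tilde E_c^\perp$. Likewise, $v_N$ is within $\gamma/2$ of $\tilde E_k^\perp$.

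**Completing the proof.** For each pattern, consider a simulated run. During phase $c$, it answers queries to samples in $P_c$ exactly. It answers queries to any other active sample $t$ using only the pieces $j\le r_{c(t)}$. Its query points in phase $c$ are functions of $U|_{\tilde E_c}$.

Apply (9) with $\tilde E_c$ in place of $E_c$. With probability $1-o(1)$, the bounds (10) hold with the tagged slopes. The number of patterns does not depend on $d$, so they hold for all patterns simultaneously.

Now take the pattern produced by the true run. In this pattern, $P_c$ consists of the active samples that were in storage at the start of some later phase $c'\le c$. Every query to an active sample during phase $c$ concerns either that phase or $P_c$. By induction over the queries, the true run coincides with the simulated run for this pattern.

The upper bound on $F^*$ in Appendix A.4 is unchanged, and the tags change the lower bound on $F(\hat w)$ by $o(1)$. Averaging over $U$ gives an instance with expected error $\Omega(\theta/\sqrt N)=\Omega(s(\ell)/\sqrt{\ell T})$. ∎
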